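# Fair and Fast k-Center Clustering within a Factor of 9

Claude

*Autonomous unpublished manuscript*

**Abstract**

A summary of a data set should (a) contain a prescribed number of representatives from each demographic group and (b) contain no representative that stands for only a few points. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) combined these requirements in the Private Representative $k$-Center problem and gave a 15-approximation running in $O(nk^2+k^5)$ time. We give deterministic algorithms that satisfy every constraint exactly and achieve

(i) factor $9+\varepsilon$ in $O(nk^2+k^3\log k)$ time, or in $(nk)^{1+o(1)}$ time, for any fixed $\varepsilon>0$,

(ii) factor $9$ in $O(nk^3\log n)$ time, and

(iii) factor $3$ in $2^{O(k\log k)}n^{O(1)}$ time.

## 1. Introduction

When the centers of a clustering serve as a summary, a small radius alone does not make the summary trustworthy. An entire demographic group may be missing from the centers, and a center serving three points looks just as important as one serving half of the data.

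Group quotas address the first defect, and a minimum cluster size addresses the second. The two remedies work against each other: quotas can force centers to be opened, and each of those centers then needs enough points of its own.

### 1.1. Private and Representative k-Center

The unconstrained $k$-Center problem has a 2-approximation (Gonzalez, 1985). Kleindessner, Awasthi, and Morgenstern (2019) studied quotas on the centers. Factor 3 is known for this setting (Chen, Li, Liang, and Wang, 2016; Jones, Nguyen, and Nguyen, 2020), also when the quotas are ranges (Nguyen, Nguyen, and Jones, 2022). Minimum cluster sizes, known as privacy constraints, were studied by Aggarwal et al. (2010) and by Rösner and Schmidt (2018). Angelidakis et al. (2022) introduced the common generalization.

**Definition 1.1** (Priv-Rep-kC)**.** The input is a metric space $(X,d)$ on $n$ points, a partition of $X$ into groups $X_1,\dots,X_\gamma$, integers $k,L\ge0$, and integer quotas $0\le a_i\le b_i\le n$. A solution is a set $C\subseteq X$ with a map $\phi\colon X\to C$ such that

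1. $|C|\le k$,
2. $a_i\le|C\cap X_i|\le b_i$ for all $i$, and
3. $|\phi^{-1}(c)|\ge L$ for all $c\in C$.

We seek a solution of smallest *radius* $\max_{x\in X} d(x,\phi(x))$.

Their main theorem is a 15-approximation in $O(nk^2+k^5)$ time. We know of no better published guarantee. A factor below 3 is NP-hard to achieve even without privacy constraints (Thejaswi, 2026).

Work on doubly constrained fair clustering, most recently by Funk, Hennes, Hillebrand, and Sturm (2026), pairs quotas with approximate group proportions inside the clusters. It does not enforce a minimum cluster size. Goyal and Jaiswal (2021) give fixed-parameter approximations under cluster size constraints, without quotas on the centers.

### 1.2. Our results

Our main theorem improves both the factor and the running time.

**Theorem 1.2.** *Let $0<\varepsilon\le 1/2$. Priv-Rep-kC has deterministic algorithms achieving*

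*(a) factor $9+\varepsilon$ in time $O(nk^2\log(1/\varepsilon)+k^3\log k)$,*

*(b) factor $9+\varepsilon$ in time $(nk)^{1+o(1)}\log(1/\varepsilon)$, and*

*(c) factor $9$ in time $O(nk^3\log n)$.*

The same method gives a smaller radius if privacy may be relaxed.

**Theorem 1.3.** *Within the time bounds of Theorem 1.2, the factors $9+\varepsilon$ and $9$ can be replaced by $5+\varepsilon$ and $5$ if the returned clusters only need to have $\lceil L/2\rceil$ points. The quotas still hold exactly, and the radius is compared with the optimum for the original bound $L$.*

For small $k$, we reach factor 3 with no relaxation.

**Theorem 1.4.** *Priv-Rep-kC has a deterministic 3-approximation running in time $2^{O(k\log k)}n^{O(1)}$, for any number of groups.*

The best factor achievable in polynomial time remains open, between 3 and 9. Our results are worst-case guarantees, and we report no experiments.

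### 1.3. Basic terminology and notation

We write $r^*$ for the optimal radius and $B(S,r)$ for the points within distance $r$ of a point or set $S$. A set of centers is *representative* if it satisfies conditions 1 and 2 of Definition 1.1. Distances are evaluated in constant time. Distinct points may have distance zero in all our arguments.

As in Angelidakis et al. (2022), instances are assumed feasible. We may assume $L\ge1$, since for $L=0$ each center can be assigned to itself at no cost. We may also assume $kL\le n$, since no solution has more than $\lfloor n/L\rfloor$ centers. Feasibility gives $\sum_i a_i\le k$.

We use two standard facts about circulations with integer lower and upper bounds. A feasible circulation implies an integral one. Moreover, one can be found by a maximum flow computation with a new source and sink, and the flow value is at most the sum of the lower bounds.

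## 2. Overview of our approach

Angelidakis et al. first build a *backbone*, which is a set of locations, each holding enough nearby points for a certain number of centers. They then open centers near these locations. In their analysis, points lie within $7r^*$ of their location and centers within $8r^*$.

We reduce these distances to $5r^*$ and $4r^*$ through two changes. First, we choose the locations so that they are linked by edges of length at most $3r^*$, rather than $5r^*$. Second, we take the quotas into account before building the backbone. A single flow decides how many centers each group opens in each area, fractionally, and which points they use. The backbone is then formed from these points, so that the fractional centers can be moved along with them.

Fix a guess $r\ge0$ for the radius.

**Definition 2.1** (skeleton)**.** An *$r$-skeleton* is a rooted forest on a set $P\subseteq X$, together with a partition of $X$ into *blocks* $Y_T$, one for each tree $T$, such that

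(S1) distinct points of $P$ are more than $2r$ apart,

(S2) every forest edge has length at most $3r$,

(S3) $T\subseteq Y_T\subseteq B(T,2r)$ for every tree $T$, and

(S4) points in different blocks are more than $r$ apart.

The *core* of $p\in T$ is $K_p=B(p,r)$. Cores are disjoint by (S1), and $K_p\subseteq Y_T$ by (S3) and (S4). Give each point of $Y_T$ outside the cores to a nearest $p\in T$, and call the points given to $p$ its *rim* $R_p$. Then $R_p\subseteq B(p,2r)$.

Cores and rims are called *regions*. They partition $X$, and a rim may be empty. For $p\in T$, define
$$\Gamma(K_p)=B(p,2r)\cap Y_T,\qquad \Gamma(R_p)=B(p,3r)\cap Y_T .$$
By (S4) and the triangle inequality,
$$B(c,r)\subseteq\Gamma(Z)\quad\text{for every region $Z$ and every } c\in Z. \tag{1}$$

**Definition 2.2** (plan)**.** A *plan* for a skeleton consists of pairwise disjoint sets $U_Z\subseteq\Gamma(Z)$, one per region, and integers $0\le z_{iZ}\le L|X_i\cap Z|$, such that

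(P1) $\sum_i z_{iZ}=|U_Z|$ for each region $Z$,

(P2) $La_i\le\sum_Z z_{iZ}\le Lb_i$ for each $i$, and $\sum_{i,Z}z_{iZ}\le Lk$,

(P3) $|U_{K_p}|\ge L$ for each $p\in P$, and

(P4) each block $Y$ contains at most $L\lfloor|Y|/L\rfloor$ points of $\bigcup_Z U_Z$.

Thus a plan opens $z_{iZ}/L$ centers of group $i$ in region $Z$, and it reserves the points $U_Z$ for the centers in $Z$. The next two statements are the building blocks of the algorithm.

**Theorem 2.3.** *There is a test that, given $r$, either rejects, or accepts and returns an $r$-skeleton with $|P|\le k$ and a plan for it. It accepts every $r\ge r^*$. It can be implemented in $O(nk^2)$ time, and also in $(nk)^{1+o(1)}$ time.*

**Theorem 2.4.** *Given an $r$-skeleton with $|P|\le k$ and a plan, one can compute in $O(nk)$ time*

*(a) a solution of radius at most $9r$, and*

*(b) a representative set of centers with an assignment of radius at most $5r$ that gives each center at least $\lceil L/2\rceil$ points.*

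We also need to find a good guess without inspecting all $n^2$ distances.

**Lemma 2.5.** *An accepted value $r\le(1+\varepsilon/9)r^*$ can be found within either of the time bounds of Theorem 1.2(a) and (b). An accepted value $r\le r^*$ can be found in $O(nk^3\log n)$ time.*

*Proof of Theorems 1.2 and 1.3.* Find $r$ by Lemma 2.5 and obtain its plan by Theorem 2.3. Then apply part (a) or part (b) of Theorem 2.4, respectively. □

**Organization of remaining sections.** Sections 3 and 4 prove Theorems 2.3 and 2.4. Section 5 proves Theorem 1.4. Appendix A proves Lemma 2.5, and Appendix B shows that the constant in Theorem 2.4(a) is best possible.

## 3. Obtaining plans fast

### 3.1. Growing a skeleton

Algorithm 1 adapts the connected choice of "monarchs" that Khuller and Sussmann (2000) use for Capacitated $k$-Center. It works directly in the metric, which avoids building a threshold graph. Ties are broken by a fixed order on $X$.

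**Algorithm 1** Constructing an $r$-skeleton.

1. Set $P=\emptyset$, with the convention $d(x,\emptyset)=\infty$.
2. **while** some $x$ has $d(x,P)>2r$ **do**:
   - If $|P|=k$, reject.
   - If some $x$ has $2r<d(x,P)\le3r$, add the first such $x$ as a child of the first point of $P$ within distance $3r$ of it.
   - Otherwise, add the first $x$ with $d(x,P)>2r$ as a new root.
3. Let $T_1,T_2,\dots$ be the trees in order of creation. Put each point $x$ in the block of the first tree $T_j$ with $d(x,T_j)\le2r$.

**Lemma 3.1.** *Algorithm 1 runs in $O(nk)$ time. It returns an $r$-skeleton unless it rejects, and it does not reject if $r\ge r^*$.*

*Proof.* Maintaining the values $d(x,P)$ costs $O(n)$ per insertion, which gives the running time. Properties (S1)–(S3) hold by construction.

For (S4), let $P_j$ be the set $P$ just before the root of $T_{j+1}$ is added. No point has distance in $(2r,3r]$ from $P_j$. Every later insertion is therefore more than $3r$ from $P_j$ and cannot have its parent there. Hence $P_j=T_1\cup\dots\cup T_j$, and the first $j$ blocks have union $B(P_j,2r)$. Any point outside this union is more than $3r$ from $P_j$, so it is more than $r$ from the union.

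A rejection exhibits $k+1$ points with pairwise distances above $2r$. No solution of radius at most $r$ can serve them all. □

### 3.2. Computing a plan

**Lemma 3.2.** *If $r\ge r^*$, every $r$-skeleton has a plan.*

*Proof.* Take an optimal solution $(C^*,\phi^*)$ and mark exactly $L$ points in each cluster. Let $U_Z$ consist of the marked points whose center lies in $Z$, and let $z_{iZ}=L|C^*\cap X_i\cap Z|$.

By (1), $U_Z\subseteq\Gamma(Z)$. Properties (P1) and (P2) are immediate, and (P3) holds because $\phi^*(p)\in K_p$. By (S4), each cluster lies in a single block. The number of marked points in a block is thus a multiple of $L$, which gives (P4). □

*Proof of Theorem 2.3.* Run Algorithm 1. If it returns a skeleton, build a network with nodes $s$ and $t$, a node for each group, point and block, and two nodes $Z^-,Z^+$ for each region. Its arcs are as follows.

| Arc | Bounds |
|---|---|
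| $s\to i$ | $[La_i,\,Lb_i]$ |
| $i\to Z^-$, if $X_i\cap Z\neq\emptyset$ | $[0,\,L\lvert X_i\cap Z\rvert]$ |
| $Z^-\to Z^+$ | $[L,n]$ for a core, $[0,n]$ for a rim |
| $Z^+\to x$, if $x\in\Gamma(Z)$ | $[0,1]$ |
| $x\to Y$, if $x\in Y$ | $[0,1]$ |
| $Y\to t$ | $[0,\,L\lfloor\lvert Y\rvert/L\rfloor]$ |
| $t\to s$ | $[0,\,Lk]$ |

Integral circulations correspond exactly to plans: $z_{iZ}$ is the flow on $i\to Z^-$, and $U_Z$ is the set of points that receive flow from $Z^+$. We accept if a circulation exists. By Lemmas 3.1 and 3.2, this happens for all $r\ge r^*$.

The network has $O(nk)$ arcs, and its lower bounds sum to at most $2kL\le2n$. The associated maximum flow therefore has value at most $2n$.

Only $O(k)$ nodes are neither groups nor points, and every arc meets one of them, also after the new source and sink are added. Hence every simple residual path has $O(k)$ arcs, and the blocking flow algorithm of Dinic (1970) has $O(k)$ phases. A phase costs $O(nk)$, plus $O(k)$ per augmentation. There are at most $2n$ augmentations in all, so the total time is $O(nk^2)$.

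For the second bound, we use the algorithm of van den Brand et al. (2023). It deterministically computes an exact maximum flow in $m^{1+o(1)}$ time in a network with $m$ arcs and polynomially bounded integer capacities. □

## 4. Constructing and realizing a backbone

We first rearrange the reserved points into pools whose sizes are multiples of $L$. Passing remainders towards a root is the technique of Khuller and Sussmann (2000), An et al. (2015), and Angelidakis et al. (2022). Here only points reserved for cores are passed. These points are close to the skeleton, and so are the fractional centers that use them.

**Lemma 4.1.** *Given a plan, one can compute in $O(nk)$ time disjoint sets $Q_p$, for $p\in P$, whose union contains every $U_Z$, such that*

*(i) $|Q_p|$ is a multiple of $L$,*

*(ii) $Q_p\subseteq B(p,5r)$, and*

*(iii) if $U_Z\cap Q_p\ne\emptyset$, then $Z\subseteq B(p,4r)$.*

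*Proof.* Start with $Q_p=U_{K_p}\cup U_{R_p}$. For each tree $T$, choose just enough unreserved points of $Y_T$ to make $\sum_{p\in T}|Q_p|$ a multiple of $L$. There are enough of them by (P4). Add each chosen point to $Q_p$ for some $p\in T$ within distance $2r$, which exists by (S3). At this stage $Q_p\subseteq B(p,3r)$.

Now process the non-root nodes, children before parents. At node $q$, move $|Q_q|\bmod L$ points of $U_{K_q}$ to the pool of its parent. This is possible because $|U_{K_q}|\ge L$ and none of these points has moved before. Afterwards, every non-root pool has size divisible by $L$. The same holds for each root, because the total over its tree is divisible by $L$. This proves (i).

A point that moved into $Q_p$ belongs to $U_{K_q}\subseteq B(q,2r)$ for a child $q$ of $p$. Since $d(p,q)\le3r$, this proves (ii).

Finally, $U_Z$ can meet $Q_p$ only if $Z$ is $K_p$, $R_p$, or the core of a child of $p$. These regions lie within $r$, $2r$, and $4r$ of $p$, respectively. This proves (iii). □

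In the terminology of Angelidakis et al., the set $P$ with the numbers $|Q_p|/L$ is a $(5r,L)$-backbone. The next lemma opens centers for it. As in Chen et al. (2016) and Jones et al. (2020), we ensure coverage by placing a center in each of a family of disjoint balls.

**Lemma 4.2.** *Given a plan, let $Q_p$, for $p\in P$, be any disjoint sets whose union contains every $U_Z$. In $O(nk)$ time one can find a representative set $C$ and a map $\psi\colon C\to P$ such that*

*(i) $C$ meets every core,*

*(ii) $|\psi^{-1}(p)|\le\lceil|Q_p|/L\rceil$ for every $p$, and*

*(iii) if $c\in C$ lies in region $Z$, then $U_Z\cap Q_{\psi(c)}\neq\emptyset$.*

*Proof.* Consider the following network, which has a node for each $p\in P$. The last column specifies a flow.

| Arc | Bounds | Flow |
|---|---|---|
| $s\to i$ | $[a_i,b_i]$ | $\sum_Z z_{iZ}/L$ |
| $i\to Z^-$, if $X_i\cap Z\ne\emptyset$ | $[0,\lvert X_i\cap Z\rvert]$ | $z_{iZ}/L$ |
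| $Z^-\to Z^+$ | $[1,k]$ for a core, $[0,k]$ for a rim | $\lvert U_Z\rvert/L$ |
| $Z^+\to p$, if $U_Z\cap Q_p\neq\emptyset$ | $[0,k]$ | $\lvert U_Z\cap Q_p\rvert/L$ |
| $p\to t$ | $[0,\lceil\lvert Q_p\rvert/L\rceil]$ | $\sum_Z\lvert U_Z\cap Q_p\rvert/L$ |
| $t\to s$ | $[0,k]$ | $\sum_Z\lvert U_Z\rvert/L$ |

Flow is conserved, by (P1) and because the pools partition each $U_Z$. The bounds hold by the range of $z_{iZ}$, by (P2) and (P3), and because the sets $U_Z$ are disjoint. So an integral circulation $f$ exists. The network has $O(n)$ arcs and its lower bounds sum to at most $2k$, so augmenting paths find $f$ in $O(nk)$ time.

Open any $f(i,Z^-)$ distinct points of each set $X_i\cap Z$. Of the centers opened in $Z$, map $f(Z^+,p)$ to $p$. The bounds on the arcs show that $C$ is representative and satisfies (i) and (ii). Property (iii) holds by the choice of the arcs $Z^+\to p$. □

*Proof of Theorem 2.4.* (a) Apply Lemma 4.2 to the pools of Lemma 4.1. Since $|Q_p|$ is a multiple of $L$, we have $L|\psi^{-1}(p)|\le|Q_p|$. We can therefore give each center $c$ its own $L$ points of $Q_{\psi(c)}$. For each such point $x$, the two lemmas give
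$$d(c,x)\le d(c,\psi(c))+d(\psi(c),x)\le4r+5r=9r .$$
Every remaining point is within $2r$ of some $p\in P$. Assign it to a center in $K_p$, which is at distance at most $3r$.

(b) Apply Lemma 4.2 to the pools $Q_p=U_{K_p}\cup U_{R_p}$. Centers mapped to $p$ now lie within $2r$ of $p$, and $Q_p\subseteq B(p,3r)$. Let $m=\lceil|Q_p|/L\rceil$, which is positive by (P3). If $m=1$, then $|Q_p|=L$. If $m\ge2$, then $(m-2)(L-1)\ge0$ gives
$$|Q_p|\ge(m-1)L+1\ge m(L+1)/2 .$$
In both cases, each center can take its own $\lceil L/2\rceil$ points within distance $5r$. Assign the remaining points as in (a). □

## 5. Reaching factor 3 for few centers

We separate centers with many points nearby from the others, and find the others through a small hitting set. A related distinction between heavy and light clusters is used for capacitated sum of radii by Bandyapadhyay, Lochet, and Saurabh (2023).

Let $r=r^*$. Call a point $c$ *rich* if $|B(c,3r)|\ge kL$.

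**Lemma 5.1.** *In polynomial time one can find a set $H$ of at most $k^2\ln n+1$ points that meets $B(c,r)$ for every non-rich $c$ with $|B(c,r)|\ge L$.*

*Proof.* Let $S=\{x:|B(x,2r)|<kL\}$. The optimal cluster of a point $x\in S$ lies in $B(x,2r)$, so it has fewer than $kL$ points. There are at most $k$ clusters, and hence $|S|\le k^2L$.

If $c$ is not rich and $x\in B(c,r)$, then $B(x,2r)\subseteq B(c,3r)$, so $x\in S$. Each of the at most $n$ balls to be hit is thus a subset of $S$ containing at least a $1/k^2$ fraction of $S$. By averaging, some point lies in at least a $1/k^2$ fraction of the balls not yet hit. Choosing such points greedily takes at most $k^2\ln n+1$ steps. □

*Proof of Theorem 1.4.* Let $P$ be a maximal set of points with pairwise distances above $2r$, so $|P|\le k$. Enumerate all lists of at most $k$ *labels* that consist of the points of $P$ followed by elements of $H\cup\{\star\}$, with repetition allowed. There are at most $(|H|+2)^k$ lists. This is $2^{O(k\log k)}\cdot O(n)$, because $(1+\ln n)^k\le k!\,e\,n$.

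For each list, look for a representative set with one distinct center per label. A point label $v$ requires a center in $B(v,r)$, and the label $\star$ requires a rich center. This is a circulation problem with layers for groups, points and labels. Group $i$ carries between $a_i$ and $b_i$ units, each point at most one, and each label exactly one. If such a set exists, compute its best assignment with cluster sizes at least $L$. This takes $O(nk^2)$ time (Angelidakis et al., 2022, Lemma 3.2).

As $r^*$ is unknown, we try every pairwise distance as $r$, including zero, and skip values for which $P$ or the greedy set $H$ is too large. We return the best solution found.

For the analysis, take $r=r^*$ and an optimal solution $(C^*,\phi^*)$. The centers $\phi^*(p)$, for $p\in P$, are distinct, and we give $\phi^*(p)$ the label $p$. Every other optimal center gets the label $\star$ if it is rich. Otherwise it gets a point of $H$ within distance $r$, which exists by Lemma 5.1. The resulting list is enumerated, and $C^*$ shows that its circulation problem is feasible. Let $C$ be the set found for it.

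Each center of $C$ with a point label is within $2r$ of the corresponding optimal center. Give it $L$ points of that center's cluster. These sets are disjoint, and the distances are at most $3r$.

Next, treat the centers labeled $\star$ one at a time. Each has at least $kL$ points within $3r$, of which at most $(k-1)L$ are already taken, so it can take $L$ more.

Every remaining point is within $2r$ of some $p\in P$, and thus within $3r$ of the center labeled $p$. Hence $C$ admits a solution of radius at most $3r^*$. □

## A. Proof of Lemma 2.5

The test need not be monotone below $r^*$. We use only that a rejected $r$ satisfies $r<r^*$, by Theorem 2.3, and that an accepted $r$ satisfies $r^*\le9r$, by Theorem 2.4(a).

### A.1. A first estimate

The algorithm of Gonzalez (1985) finds, in $O(nk)$ time, a set $G$ of at most $k$ points with $g:=\max_x d(x,G)\le2r^*$. Let $\pi(x)$ be a point of $G$ nearest to $x$, and define $\tilde d(x,y)=d(\pi(x),\pi(y))$. Since $|\tilde d-d|\le2g$, the optimum $\tilde r^*$ under $\tilde d$ satisfies $|\tilde r^*-r^*|\le2g$.

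The value $\tilde r^*$ is one of the at most $k^2$ distances within $G$, including zero. Sort these and run a binary search with the test for $\tilde d$. The largest value is accepted, so $O(\log k)$ tests find an accepted value $\tilde r$ that either is the smallest value or has a rejected predecessor. In both cases, $\tilde r\le\tilde r^*\le9\tilde r$. Thus $D=9\tilde r+2g$ satisfies
$$r^*\le D\le9r^*+20g\le49r^* .$$

In these tests, points with the same image under $\pi$ have the same neighbors in the network of Section 3.2. Merge them into one node and add the capacities of parallel arcs. This preserves feasibility and leaves $O(n+k^2)$ arcs. The blocking flow analysis now gives $O(nk+k^3)$ time per test, so computing $D$ takes $O(nk^2+k^3\log k)$ time. With the almost-linear flow algorithm, it takes $(nk)^{1+o(1)}$ time.

### A.2. Approximate search

Return to the metric $d$. If $0$ is accepted, we are done. Otherwise, start with $[\ell,u]=[0,D]$ and bisect, keeping $\ell$ rejected and $u$ accepted. After $\lceil\log_2(441/\varepsilon)\rceil$ tests, $u-\ell\le\varepsilon r^*/9$. Since $\ell<r^*$, we have $u\le(1+\varepsilon/9)r^*$. Together with Theorem 2.3 and Section A.1, this gives the first two time bounds.

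### A.3. Exact search

We use parametric search in the manner of Megiddo (1983). Again, if $0$ is rejected, start with $[\ell,u]=[0,D]$, and keep $\ell$ rejected and $u$ accepted.

The test depends on $r$ only through comparisons $d(x,p)/j\le r$, where $x\in X$, $j\in\{1,2,3\}$, and $p$ has been inserted into $P$. We fix these comparisons for one inserted point at a time.

Suppose that the first $h-1$ insertions, and all comparisons involving them, are the same for every $r\in[\ell,u)$. Then Algorithm 1 either stops for all these $r$ or inserts the same next point $p_h$. In the latter case, sort those of the $3n$ values $d(x,p_h)/j$ that lie in $(\ell,u)$. A binary search with $O(\log n)$ tests shrinks the interval until none of them lies in its interior. All comparisons involving $p_h$ are then constant on $[\ell,u)$.

After at most $k$ rounds, the test has the same outcome throughout $[\ell,u)$, so it rejects all these values. Since $r^*>\ell$ and $r^*$ is accepted, we obtain $u\le r^*$. The $O(k\log n)$ tests take $O(nk^3\log n)$ time. □

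## B. The factor 9 is tight for plans

**Proposition B.1.** *There is an instance on which the test accepts $r=1$ although $r^*\ge9$.*

*Proof.* Let $L\ge20$ be even and let $k=10$. Take six segments of length 5 joined at a common hub, with the path metric. Place $L$ points at the hub, first in the order on $X$. On each segment, place one point at distance 3 from the hub, two points at distance 4, and $3L/2-3$ points at distance 5.

One hub point forms a group with exact quota 1. The twelve points at distance 4 form a group with exact quota 9. All other points form a group with quota 0.

For $r=1$, Algorithm 1 selects a hub point as the root and the six points at distance 3 as its children. Reserve the $L$ hub points for the root's core and charge them to the first group. Reserve the $3L/2$ points of each segment for its core and charge them to the second group. This is a plan, so the test accepts.

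Any solution opens both points at distance 4 on at least three segments. These six centers need $6L$ points. At distance less than 9 from them lie only the points of their own three segments, the hub points, and three points on each other segment. That is $9L/2+L+9<6L$ points, so $r^*\ge9$. □

Consequently, a rounding that guarantees radius below $9r$ would need a stronger relaxation than Definition 2.2.
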